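\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{algorithm}{Algorithm}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\rms}[1]{\bigl\|#1\bigr\|_{L^2}}

\title{A short proof of the error bound for estimating nested expectations
without inner conditional sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hironaka and Goda constructed a sparse grid estimator of nested expectations
from $N$ joint samples, and bounded its mean squared error by
$O(N^{-1/K}(\log N)^2)$, where $K$ is the dimension of the outer variable. We
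give a short, elementary proof of their theorem. The estimator is an average of
sums along the branches of a binary tree, and each sum telescopes in expectation
when the outer variable is frozen at its value in the leaf. A single inequality
bounds the error caused by freezing. With no further work, the argument gives
the stronger bound $O(N^{-1}(\log N)^2+N^{-2/K})$.
\end{abstract}

{\small
\noindent\textbf{Keywords:} nested expectations, sparse grids, coupling, median
splits, mean squared error

\noindent\textbf{AMS subject classifications:} 65C05, 65D40\par}

\section{Introduction}

\subsection{Overview}
A nested expectation is the mean of a function of a conditional mean. Most Monte
Carlo methods for it draw many inner samples for each outer sample, and so
cannot be used when only the joint distribution can be sampled. For that
situation, Hironaka and Goda \cite{HG} proposed an estimator that splits $N$
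joint samples recursively at medians and combines all the levels of the
resulting tree. Their main result \cite[Theorem~1]{HG} is that its mean squared
error (MSE) is $O(N^{-1/K}(\log N)^2)$ for a $K$-dimensional outer variable.

This paper gives a simpler proof of that result. The idea is to follow one
branch of the tree, and to compare the data with imaginary inner samples, all
drawn from the conditional distribution that belongs to the leaf of the branch.
For the imaginary samples, every correction term in the estimator has mean
exactly zero. The difference between the real and the imaginary samples is then
bounded by the same inequality at every level. We recall the estimator in
Section~\ref{sec:method} and prove the theorem, with a better rate for $K\ge2$,
in Section~\ref{sec:theory}. Section~\ref{sec:examples}, which is not needed for
the proof, shows that two conventions left implicit in \cite{HG} cannot be
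dropped.

\subsection{Related Works}\label{ssec:related}
Other estimators that use only joint samples are based on regression
\cite{SOBB}, kernel smoothing \cite{HJL}, nearest neighbors \cite{BBD}, or a
single level of post-stratification \cite{HG0}. When conditional sampling is
possible, multilevel Monte Carlo methods use a telescoping sum over inner sample
sizes \cite{Giles,GG}. That sum is what appears along a branch once the outer
variable is frozen. Bounding a mixed difference by a product of two small
factors, as in Lemma~\ref{lem:step} below, is the usual mechanism behind sparse
grids and multi-index Monte Carlo \cite{HNT}.

The only earlier proof of the theorem that we know is the one in \cite{HG}. It
introduces four families of auxiliary estimators, by taking conditional
expectations inside or outside the integrand. The error of the noise-free
estimator is bounded through sampling without replacement. The bias due to the
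inner noise is bounded by a separate and longer calculation, which at each level
matches two partitions by a bijection and couples the matched samples. Our
contribution is the comparison along a branch. It replaces both calculations by
one, and needs neither these families nor the bijections.

The elementary tools are not new. The variance of a random half-sample, the
pointwise bound on a mixed difference, the two groupings of the levels, and the
conditional variance bound \eqref{eq:variance} all have counterparts in
\cite{HG}. Lemma~\ref{lem:width} is the first step in the proof of
\cite[Lemma~1]{HG}; see also \cite[Proposition~6]{VKD} for an earlier bound of
this kind for $k$-d trees. We prove everything that we use.

\subsection{Problem Setting}
Let $(X,Y)$ be a random vector in $\R^J\times\R^K$, let $\rho(X\mid y)$ be the
conditional distribution of $X$ given $Y=y$, and let $\mu(y)$ be its mean. Given
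$f:\R^J\to\R$, the quantity to be estimated is
\[
  I=\E f(\mu(Y)).
\]
The data are $N=2^m$ independent copies $(X^{(i)},Y^{(i)})$ of $(X,Y)$, where
$m\ge1$. In value of information analysis, for instance, $X$ lists the net
benefits of $J$ decisions, $Y$ is the outcome of a study, and
$f(x)=\max_jx_j$.

\section{The Method of Hironaka and Goda}\label{sec:method}

For a family of vectors $x$ and a finite set $A$ of indices, $\bar x_A$ denotes
the average of $x$ over $A$. For a binary word $\bu$, we write $\bu{:}p$ for
$\bu$ followed by the digit $p$.

\begin{algorithm}[\cite{HG}]\label{alg}
Start from the cell $B^0_\emptyset=\{1,\dots,N\}$. For $d=1,\dots,m$, halve each
cell $B^{d-1}_\bu$, $\bu\in\{0,1\}^{d-1}$, in two ways.
\begin{itemize}
\item Sort its elements $i$ by $Y^{(i)}_k$, where $k=((d-1)\bmod K)+1$. The
lower and upper halves are the cells $B^d_{\bu{:}0}$ and $B^d_{\bu{:}1}$ of
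level $d$.
\item Sort its elements by the index $i$ itself, and call the lower and upper
halves $B'^d_{\bu{:}0}$ and $B'^d_{\bu{:}1}$.
\end{itemize}
Return
\begin{equation}\label{eq:estimator}
  \hat I=\sum_{d=0}^m\frac1{2^d}\sum_{\bu\in\{0,1\}^d}f\bigl(\bar X_{B^d_\bu}\bigr)
        -\sum_{d=1}^m\frac1{2^d}\sum_{\bu\in\{0,1\}^d}f\bigl(\bar X_{B'^d_\bu}\bigr).
\end{equation}
\end{algorithm}

Any ties in the first sorting are broken at random, say by independent uniform
keys attached to the samples. See Remark~\ref{rem:conventions} on this point.

We shall read \eqref{eq:estimator} branch by branch. For a leaf
$\bv\in\{0,1\}^m$, put $A_d=B^d_{(v_1,\dots,v_d)}$ and
$H_d=B'^d_{(v_1,\dots,v_d)}$, so that each of $A_d$ and $H_d$ is a half of
$A_{d-1}$. Define
\begin{align}
  L_\bv(x)
  &=f(\bar x_{A_0})+\sum_{d=1}^m\bigl(f(\bar x_{A_d})-f(\bar x_{H_d})\bigr)
  \label{eq:root}\\
  &=f(\bar x_{A_m})+\sum_{d=1}^m\bigl(f(\bar x_{A_{d-1}})-f(\bar x_{H_d})\bigr).
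  \label{eq:leaf}
\end{align}
A word of length $d$ is a prefix of exactly $N/2^d$ leaves. Hence, writing $X$
also for the family of inner samples, we have
\begin{equation}\label{eq:branches}
  \hat I=\frac1N\sum_{\bv\in\{0,1\}^m}L_\bv(X).
\end{equation}

\section{Theoretical Analysis}\label{sec:theory}

We write $\|\cdot\|_2$ for the Euclidean norm. For a random vector $Z$, let
$\|Z\|_{L^2}=(\E\|Z\|_2^2)^{1/2}$ and $\V Z=\E\|Z-\E Z\|_2^2$. The last bound in
the following theorem is the conclusion of \cite[Theorem~1]{HG}.

\begin{theorem}\label{thm:main}
Suppose that $\sigma^2:=\sup_y\V(X\mid Y=y)$ is finite. Suppose also that, for
some constants $\alpha_1,\alpha_2,\beta>0$ and some map
$\T(y)=(\T_1(y_1),\dots,\T_K(y_K))$ with nondecreasing components
$\T_k:\R\to[0,1]$, the following hold.
\begin{enumerate}
\item $|f(x+h)-f(x)|\le\alpha_1\|h\|_2$ for all $x,h\in\R^J$.
\item $|f(x)-f(x+h)-f(x+h')+f(x+h+h')|\le\alpha_2\|h\|_2\|h'\|_2$ for all
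$x,h,h'\in\R^J$.
\item For all $y,y'$, the distributions $\rho(X\mid y)$ and $\rho(X\mid y')$
have a coupling $\rho_{y,y'}$ such that $(X,X')\sim\rho_{y,y'}$ satisfies
$\|X-X'\|_2\le\beta\|\T(y)-\T(y')\|_2$ almost surely.
\end{enumerate}
Then
\[
  \E(I-\hat I)^2
  =O\left(\frac{(\log N)^2}{N}+\frac1{N^{2/K}}\right)
  =O\left(\frac{(\log N)^2}{N^{1/K}}\right).
\]
\end{theorem}

\begin{remark}\label{rem:conventions}
These are the assumptions of \cite{HG}, with two conventions made explicit.
First, the statement in \cite{HG} does not say that $\T_k$ is nondecreasing, but
the proof of Lemma~1 there uses this, and the suggested choice of $\T_k$ is a
distribution function. Second, \cite{HG} gives no rule for ties, but its proof
treats $B'^d_{\bu{:}p}$ as a uniformly random half of $B^{d-1}_\bu$, which
random tie-breaking ensures. Our proof applies to any rule that uses only the
outer samples and independent randomness, and ignores the numbering of the
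samples. The bound of \cite{HG} is false if either convention is simply omitted;
see Section~\ref{sec:examples}.
\end{remark}

We need two lemmas. For a cell $A$, let $\delta_k(A)$ be the maximum minus the
minimum of $\T_k(Y^{(i)}_k)$ over $i\in A$, and call
$\delta(A)=\sum_{k=1}^K\delta_k(A)$ the width of $A$. Note that
$\|\T(Y^{(i)})-\T(Y^{(j)})\|_2\le\delta(A)$ for $i,j\in A$.

\begin{lemma}\label{lem:width}
For $1\le d\le m$, the average width of the cells of level $d-1$ is at most
$2K\,2^{-d/K}$.
\end{lemma}

\begin{proof}
Fix $k$. The average of $\delta_k$ over a level is at most $1$ at level $0$, and
it never increases, because each cell is contained in its parent. A split along
coordinate $k$ reduces it by a factor of at least $2$: since $\T_k$ is monotone,
the values of $\delta_k$ on two children add up to at most its value on their
parent. At least $\lfloor(d-1)/K\rfloor\ge d/K-1$ of the first $d-1$ splits are
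along coordinate $k$. Summing over $k$ gives the claim.
\end{proof}

The second lemma compares one summand of \eqref{eq:leaf} for two nearby
families.

\begin{lemma}\label{lem:step}
Let $A$ be a set of even size $n$, and let $X_i,X'_i$ $(i\in A)$ be random
vectors with $\|X_i-X'_i\|_2\le\varepsilon$ and $\|X'_i-c\|_{L^2}\le\sigma$, for
constants $\varepsilon\ge0$ and $c\in\R^J$. Let $H$ be a uniformly random half
of $A$, independent of these vectors. If $f$ satisfies conditions 1 and 2, then
\[
  M:=f(\bar X_A)-f(\bar X_H)-f(\bar X'_A)+f(\bar X'_H)
  \quad\text{satisfies}\quad
  \|M\|_{L^2}\le(\alpha_1+\alpha_2\sigma)\,\varepsilon\sqrt{2/n}.
\]
\end{lemma}

\begin{proof}
Put $Z=X-X'$. By condition 1, replacing $f(\bar X_H)$ in $M$ by
$f(\bar X'_H+\bar Z_A)$ changes $M$ by at most
$\alpha_1\|\bar Z_H-\bar Z_A\|_2$. The result is the expression in condition 2
with $x=\bar X'_A$, $h=\bar Z_A$ and $h'=\bar X'_H-\bar X'_A$, up to sign. Thus
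\begin{equation}\label{eq:pointwise}
  |M|\le\alpha_1\|\bar Z_H-\bar Z_A\|_2
        +\alpha_2\varepsilon\|\bar X'_H-\bar X'_A\|_2 .
\end{equation}
We may generate $H$ by dividing $A$ into pairs uniformly at random and picking
one member of each pair with a fair coin. For fixed vectors $z_i$ and a fixed
pairing, $n(\bar z_H-\bar z_A)$ is the sum of $\pm(z_i-z_j)$ over the pairs
$\{i,j\}$, with independent signs. Since
$\|z_i-z_j\|_2^2\le2\|z_i\|_2^2+2\|z_j\|_2^2$, it follows that
\begin{equation}\label{eq:half}
  \E\|\bar z_H-\bar z_A\|_2^2\le\frac2{n^2}\sum_{i\in A}\|z_i\|_2^2 .
\end{equation}
Apply this conditionally with $z_i=Z_i$ and with $z_i=X'_i-c$. The two
differences in \eqref{eq:pointwise} then have $L^2$ norms at most
$\varepsilon\sqrt{2/n}$ and $\sigma\sqrt{2/n}$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We name each sample after its leaf. Let $\pi(\bv)$ be the only element of
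$B^m_\bv$, and put $(X_\bv,Y_\bv)=(X^{(\pi(\bv))},Y^{(\pi(\bv))})$. Renumbering
the samples, with their keys, by a fixed permutation preserves their joint
distribution, leaves $(X_\bv,Y_\bv)_\bv$ unchanged, and composes $\pi$ with that
permutation. So $\pi$ is a uniformly random bijection, independent of
$(X_\bv,Y_\bv)_\bv$. Also, $\pi$ is determined by the outer samples and the
keys, so given $(Y_\bv)_\bv$ the $X_\bv$ are independent, with distributions
$\rho(X\mid Y_\bv)$.

Until the last step of the proof, we condition on $(Y_\bv)_\bv$. Under the new
names, $B^d_\bu$ is the fixed set of leaves that begin with $\bu$, and its width
is a constant. The set $B'^d_{\bu{:}p}$ is a uniformly random half of
$B^{d-1}_\bu$ and depends on $\pi$ alone. With
$\tilde I=N^{-1}\sum_\bv f(\mu(Y_\bv))$, we have
\begin{equation}\label{eq:split}
  \rms{\hat I-\tilde I}
  \le\rms{\hat I-\E[\hat I\mid\pi]}+\rms{\E[\hat I\mid\pi]-\tilde I}.
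\end{equation}

\medskip\noindent
\underline{The variance term of \eqref{eq:split}:}
If $S$ is the average of $n$ independent vectors, each of variance at most
$\sigma^2$, then condition 1 gives
\begin{equation}\label{eq:lipschitz}
  \V f(S)\le\E\bigl(f(S)-f(\E S)\bigr)^2\le\alpha_1^2\sigma^2/n .
\end{equation}
Given $\pi$, each of the $2m+1$ averages over $\bu$ in \eqref{eq:estimator} is
an average of $2^d$ independent terms of this form, with $n=N/2^d$. Its
conditional variance is therefore at most $\alpha_1^2\sigma^2/N$, and the
triangle inequality gives
\begin{equation}\label{eq:variance}
  \rms{\hat I-\E[\hat I\mid\pi]}\le(2m+1)\,\alpha_1\sigma/\sqrt N .
\end{equation}

\medskip\noindent
\underline{The bias term of \eqref{eq:split}:}
Fix a leaf $\bv$. Draw $(X_\bw,X'_\bw)\sim\rho_{Y_\bw,Y_\bv}$, independently for
all leaves $\bw$ and independently of $\pi$. This leaves the joint distribution
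of $X$ and $\pi$ unchanged, and the $X'_\bw$ are i.i.d.\ with distribution
$\rho(X\mid Y_\bv)$.

For $x=X'$, every difference in \eqref{eq:root} has mean zero given $\pi$,
because $A_d$ and $H_d$ have the same size. Hence, by \eqref{eq:lipschitz},
\[
  \bigl|\E[L_\bv(X')\mid\pi]-f(\mu(Y_\bv))\bigr|
  =\bigl|\E f(\bar X'_{A_0})-f(\mu(Y_\bv))\bigr|
  \le\alpha_1\sigma/\sqrt N .
\]
To compare $L_\bv(X)$ with $L_\bv(X')$, use \eqref{eq:leaf} instead. The leading
terms agree, since $A_m=\{\bv\}$ and $X_\bv=X'_\bv$ by condition 3. As
$\bv\in A_{d-1}$, Lemma~\ref{lem:step} applies to the $d$th summand with
$A=A_{d-1}$, $H=H_d$, $n=2^{m-d+1}$ and $\varepsilon=\beta\delta(A_{d-1})$.
Conditional expectation does not increase the $L^2$ norm, so
\[
  \rms{\E[L_\bv(X)\mid\pi]-f(\mu(Y_\bv))}
  \le\frac{\alpha_1\sigma}{\sqrt N}
     +\beta(\alpha_1+\alpha_2\sigma)\sum_{d=1}^m\delta(A_{d-1})\,2^{(d-m)/2}.
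\]
This inequality no longer involves $X'$. As $\bv$ varies, $A_{d-1}$ runs equally
often through all cells of level $d-1$. Averaging over $\bv$, and using
\eqref{eq:branches}, the triangle inequality and Lemma~\ref{lem:width}, we
obtain
\begin{equation}\label{eq:bias}
  \rms{\E[\hat I\mid\pi]-\tilde I}
  \le\frac{\alpha_1\sigma}{\sqrt N}
     +2K\beta(\alpha_1+\alpha_2\sigma)\sum_{d=1}^m2^{-d/K}\,2^{(d-m)/2}.
\end{equation}

\medskip\noindent
\underline{Removing the conditioning:}
The bounds \eqref{eq:variance} and \eqref{eq:bias} do not depend on
$(Y_\bv)_\bv$, so their sum also bounds the unconditional norm of
$\hat I-\tilde I$. Moreover, $\tilde I=N^{-1}\sum_if(\mu(Y^{(i)}))$ is an
average of i.i.d.\ variables with mean $I$, and any two values of $f\circ\mu$
differ by at most $\alpha_1\beta\sqrt K$ by conditions 1 and 3. Therefore
\[
  \rms{\hat I-I}
  \le\frac{\alpha_1\bigl((2m+2)\sigma+\beta\sqrt K\bigr)}{\sqrt N}
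     +2K\beta(\alpha_1+\alpha_2\sigma)\sum_{d=1}^m2^{-d/K}\,2^{(d-m)/2}.
\]
If $K\le2$, each term of the sum is at most $N^{-1/2}$. If $K\ge3$, the terms
grow geometrically and the last one is $N^{-1/K}$. In both cases the right-hand
side is $O(mN^{-1/2}+N^{-1/K})$, and squaring proves the theorem.
\end{proof}

The gain in the exponent comes from averaging the widths before squaring. In
\cite{HG} the cell diameters are squared first, and the squares are then bounded
by the widths.

\begin{remark}\label{rem:max}
The function $f(x)=\max_jx_j$ violates condition 2, and \cite[Remark~3]{HG} asks
whether the assumptions can be weakened to admit it. The proof above shows that,
with condition 2 deleted and the other assumptions kept,
\[
  \E(I-\hat I)^2=O\bigl(N^{-2/(K+2)}\bigr).
\]
Indeed, condition 2 was used only in Lemma~\ref{lem:step}. Condition 1 alone
gives both $|M|\le2\alpha_1\varepsilon$ and
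$|M|\le\alpha_1\|\bar Z_H-\bar Z_A\|_2+2\alpha_1\|\bar X'_H-\bar X'_A\|_2$. By
\eqref{eq:half}, the second bound implies
$\|M\|_{L^2}\le\alpha_1(\varepsilon+2\sigma)\sqrt{2/n}$, and
$\varepsilon\le\beta K$ in our application. So level $d$ contributes
$O(\min\{2^{-d/K},2^{(d-m)/2}\})$ to \eqref{eq:bias}. The two geometric
sequences cross at $d=mK/(K+2)$, and the contributions add up to
$O(N^{-1/(K+2)})$. In particular, for $K\ge2$ the bound of \cite{HG} holds
without condition 2.
\end{remark}

\section{Two Examples}\label{sec:examples}

We now justify the last sentence of Remark~\ref{rem:conventions}. Let $J=K=1$,
and let $f(x)=x^2$ for $|x|\le1$ and $f(x)=2|x|-1$ otherwise. Let
$X=\T(Y)\in[0,1]$. Then $\sigma=0$, and conditions 1--3 hold with
$\alpha_1=\alpha_2=2$ and $\beta=1$. By \eqref{eq:leaf} and
\eqref{eq:branches},
\[
  \hat I=\frac1N\sum_{i=1}^Nf(X^{(i)})-\sum_{d=1}^mG_d,
  \qquad
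  G_d=\frac1{2^{d-1}}\sum_{\bu\in\{0,1\}^{d-1}}
      \bigl(\bar X_{B'^d_{\bu{:}1}}-\bar X_{B^{d-1}_\bu}\bigr)^2 .
\]
The first term has mean $I$, so the MSE is at least $(\E G_d)^2$ for every $d$.

\begin{example}[a non-monotone $\T$]
Let $X$ be uniform on $[0,1)$, and let $R$ be an independent positive integer
with $p_r=\mathbb P(R=r)$ proportional to $r^{-3/2}$. Put $Y=R+X$, and let $\T$
be the fractional part. We have
$G_m=(4N)^{-1}\sum_i(X^{(i)}-X^{(i^*)})^2$, where $\{i,i^*\}$ is the cell of
level $m-1$ containing $i$. If $R^{(i)}$ differs from every other $R^{(j)}$,
then $i^*$ does not depend on $X^{(i)}$, and integrating the $i$th square over
$X^{(i)}$ gives at least $1/12$. This event has probability
\[
  \sum_{r\ge1}p_r(1-p_r)^{N-1}\ge e^{-1}\sum_{r\ge N^{2/3}}p_r\ge cN^{-1/3}
\]
for some $c>0$. The MSE is thus at least $(c/48)^2N^{-2/3}$, which is not
$O(N^{-1}(\log N)^2)$.
\end{example}

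\begin{example}[ties broken by index]
Let $X=Y$ be Bernoulli with mean $1/4$, let $\T$ be the indicator function of
$[1,\infty)$, and sort tied samples by their index. With probability tending to
one, the first $3N/4$ samples include at least $N/2$ zeros. In that case
$B^1_{(1)}$ contains all the ones, and it also contains the last $N/4$ samples,
which form $B'^2_{(1,1)}$. The averages of $X$ over these two sets tend in
probability to $1/2$ and $1/4$. Hence $\liminf_N\E G_2\ge1/32$, and the MSE does
not tend to zero.
\end{example}

\section{Concluding Remarks}

The error bound of Hironaka and Goda follows from grouping the sum along a
branch in two ways. The grouping \eqref{eq:root} shows that the sum is almost
unbiased when the outer variable is frozen, and the grouping \eqref{eq:leaf}
shows that freezing changes it little. This gives the usual Monte Carlo rate, up
to logarithms, for $K\le2$, and an MSE of $O(N^{-2/K})$ for $K\ge3$. We have not
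addressed whether these bounds, or the one in Remark~\ref{rem:max}, are sharp.

\end{document}
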